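# Rank-Constrained Approximation under Unitarily Invariant Norms: The Reach of the Closed-Form Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Frobenius norm, the best approximation of $A$ by $BXC$ with $\operatorname{rank}X\le k$ has a closed form. Yu and Schuurmans showed that this closed form is optimal under all unitarily invariant norms when two blocks of $A$ vanish, and asked whether the problem is tractable otherwise. We replace their assumption by a necessary and sufficient condition on the blocks that $BXC$ cannot alter. With no assumption at all, we prove that the closed form is within the sharp factor $5/3$ of optimal under every unitarily invariant norm. We then answer their question for the Schatten norms: for every $p\in[1,\infty)$ other than $2$, the optimum is NP-hard to approximate within some constant factor. Deciding whether a given instance has one solution optimal for all unitarily invariant norms is coNP-hard.

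## 1 Introduction

Low-rank models are often fitted under side constraints. In reduced-rank regression the fit must lie in the span of the predictors, and in subspace clustering it must lie in the span of a dictionary. Such tasks take the form
$$\min_{X:\ \operatorname{rank}X\le k}\|A-BXC\|.\tag{1}$$
When $B$ and $C$ are identities, a truncated singular value decomposition (SVD) solves (1) under every unitarily invariant norm (Eckart and Young, 1936; Mirsky, 1960). For general $B$ and $C$, a closed form is known under the Frobenius norm (Sondermann, 1986; Friedland and Torokhti, 2007).

Other norms are less well understood. Yu and Schuurmans (2011) extended the closed form to all unitarily invariant norms under a simultaneous block (SB) assumption. They showed that it can fail without SB, and left the complexity of (1) open. The spectral norm problem can be solved efficiently to any accuracy (Sou and Rantzer, 2012; Kacham and Woodruff, 2021). For that norm and $C=I$, the closed form is a $\sqrt2$-approximation (Boutsidis, 2011).

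More recently, Wang, Li and Lim (2026) showed that the minimizer of (1) depends on the norm, and proposed an iterative method for Schatten norms. Noferini and Poloni (2026) gave general criteria for a nearness problem to have a common minimizer, with further results for affine and for unitarily invariant feasible sets. The feasible set of (1) is in general of neither kind.

In Section 2 we determine how far SB can be weakened, and how much the closed form can lose when nothing is assumed. We also prove that, unless P = NP, the Frobenius and spectral norms are the only Schatten norms for which (1) can be approximated arbitrarily well in polynomial time. Section 3 gives a consequence for subspace clustering. The proofs of the main results are in the appendix.

**Notations:** Matrices are real or complex, and every result holds over either field. We write $M^*$ for the conjugate transpose, $M^\dagger$ for the pseudo-inverse, and $M_{(k)}$ for an SVD of $M$ truncated to its $k$ largest singular values, with ties broken arbitrarily. The Schatten $p$-norm is $\|\cdot\|_p$. The cases $p=1,2,\infty$ are also written $\|\cdot\|_{\rm tr}$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm sp}$. Inputs to computational problems are rational.

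## 2 Main Results

A norm is unitarily invariant if $\|UMV\|=\|M\|$ for all unitary $U,V$. We call $X$ a *universal solution* if it solves (1) under all such norms at once.

Let $B=U_B\Sigma_BV_B^*$ and $C=U_C\Sigma_CV_C^*$ be thin SVDs, of ranks $s,t\ge1$. Complete $U_B$ and $V_C$ to unitary matrices and write
$$\begin{pmatrix}U_B&U_B^\perp\end{pmatrix}^*A\begin{pmatrix}V_C&V_C^\perp\end{pmatrix}=\begin{pmatrix}\hat A&F\\G&D\end{pmatrix},\qquad R(E):=\begin{pmatrix}E&F\\G&D\end{pmatrix}.$$
We call $\hat A$ the *core* and $(F,G,D)$ the *border*. The matrix $Y=\Sigma_BV_B^*XU_C\Sigma_C$ ranges over all $s\times t$ matrices of rank at most $k$, so (1) amounts to minimizing $\|R(\hat A-Y)\|$. The choice $Y=\hat A_{(k)}$ corresponds to
$$X_k:=B^\dagger\,(BB^\dagger AC^\dagger C)_{(k)}\,C^\dagger .$$

The following is known.

**Theorem 1** (Sondermann; Friedland and Torokhti; Yu and Schuurmans). *$X_k$ solves (1) under the Frobenius norm. Under the SB assumption, namely $F=0$ and $G=0$, it is a universal solution.*

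SB is a condition on the border alone. Our first result identifies the weakest such condition.

**Isotropic Border Assumption (IB):** For every integer $j\ge0$,

- (a) $FD^*(DD^*)^jG=0$;
- (b) $F(D^*D)^jF^*$ and $G^*(DD^*)^jG$ are scalar multiples of the identity.

By the Cayley–Hamilton theorem, it suffices to check $j$ up to the larger dimension of $D$.

**Theorem 2.** *Fix $B$, $C$, the border, and $1\le k<\min(s,t)$. The following are equivalent.*

1. *IB holds.*
2. *For every core, every Frobenius solution of (1), in particular $X_k$, is universal.*
3. *For every core, some $X$ solves (1) simultaneously under the Schatten norms with $p=2,4,6,\dots$.*

*For $k\ge\min(s,t)$ the same equivalence holds with (b) omitted from IB.*

In the last case the rank constraint is inactive, and the problem belongs to the affine setting of Noferini and Poloni (2026). We include it for completeness.

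**Example 1.** The border $F=G=I$, $D=0$ satisfies IB but not SB. If $C=I$, then SB requires $(I-BB^\dagger)A=0$, whereas IB only requires $A^*(I-BB^\dagger)A$ to be a multiple of the identity.

When IB fails, $X_k$ still loses at most a fixed factor.

**Theorem 3.** *For all $A,B,C,k$ and every unitarily invariant norm,*
$$\|A-BX_kC\|\le c\min_{\operatorname{rank}X\le k}\|A-BXC\|,\qquad c=\tfrac53 .$$
*If $B$ has full row rank or $C$ has full column rank, one may take $c=\sqrt2$. Neither constant can be lowered. For the Schatten $p$-norm, $c$ may be replaced by $c^{|1-2/p|}$.*

The constant $\sqrt2$ extends Boutsidis's bound from the spectral norm to all unitarily invariant norms. It is already sharp for the spectral norm, by an example of Moitra reported by Kacham and Woodruff (2021, Section 1). The next example shows that $5/3$ is sharp.

**Example 2.** Let $k=1$, $\epsilon>0$ and
$$A=\begin{pmatrix}3+\epsilon&0&0\\0&3&\sqrt8\\0&\sqrt8&1\end{pmatrix},\qquad B=C^*=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix}.$$
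The residual of $X_1=\operatorname{diag}(3+\epsilon,0)$ has singular values $5,1,0$. That of $X=\operatorname{diag}(0,4)$ has singular values $3+\epsilon,3,3$. The ratio of spectral norms tends to $5/3$ as $\epsilon\to0$.

One might hope that a more elaborate algorithm would bring the factor arbitrarily close to $1$. Our next theorem rules this out.

**Theorem 4.** *For every $p\in[1,\infty)\setminus\{2\}$ there is $\epsilon_p>0$ such that it is NP-hard to approximate the optimal value of (1) under $\|\cdot\|_p$ within the factor $1+\epsilon_p$, or to find a feasible $X$ within this factor. This holds even for $C=I$ and $B=\binom I0$.*

Thus, unless P = NP, no method reaches this accuracy in polynomial time on all rank-constrained instances. This applies in particular to the iteration of Wang, Li and Lim (2026).

The proof rests on the following proposition. A *reflection* is a Hermitian matrix $J$ with $J^2=I$. It is *balanced* if $\operatorname{tr}J=0$.

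**Proposition 1.** *Fix $\omega\in\{1,-1\}$. There is a constant $g>0$ for which the following problem is NP-hard. The input is a number $\theta$ and real symmetric matrices $L,T$ of even order $N$, with $\|L\|_{\rm sp}\le6$ and $\|T\|_{\rm sp}\le1$. The task is to distinguish $\min\Phi\le\theta$ from $\min\Phi\ge\theta+g$, where*
$$\Phi(J)=\tfrac1N\operatorname{tr}(-\omega JLJL+JT)$$
*and $J$ ranges over the balanced reflections.*

**Remark 1.** General quadratic optimization over a Grassmannian is known to be NP-hard (Lai, Lim and Ye, 2024; Tang et al., 2026). We need more: the quadratic part must come from a single matrix $L$, both signs must be covered, and the gap must stay constant after normalization. Two ideas in the proof come from quantum complexity. Second-order perturbation is used to create interactions, as in Kempe, Kitaev and Regev (2006). Permutations that expand on pairs are used to control almost commuting matrices, as in Hastings and Harrow (2009).

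Theorem 2 concerns all cores at once, and an individual instance may have a universal solution without satisfying IB. Unless P = NP, there is no efficient test for this.

**Theorem 5.** *Let $k=1$ and $C=I$. Solving (1) under the trace norm is NP-hard, and deciding whether (1) has a universal solution is coNP-hard.*

## 3 Subspace Clustering

Low-rank representation methods express a data matrix $X$ as $WZ$, where $W$ is a dictionary and $Z$ has low rank. The closed forms of Yu and Schuurmans (2011) require $W$ to span the data, which usually fails for a small dictionary and noisy data. Our results apply to any dictionary.

**Corollary 1.** *Let $\lambda>0$ and $Z_k=W^\dagger(WW^\dagger X)_{(k)}$. For every unitarily invariant norm, the best of $Z_0,Z_1,\dots$ is within a factor $\sqrt2$ of optimal for*
$$\min_Z\ \|X-WZ\|+\lambda\operatorname{rank}Z .$$
*It is exactly optimal if $X^*(I-WW^\dagger)X$ is a multiple of the identity.*

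**Proof:** Compare any $Z$ of rank $k$ with $Z_k$, whose rank is at most $k$. Theorem 3 gives the first claim. Theorem 2 and Example 1 give the second. ∎

The candidates $Z_k$ depend on neither the norm nor $\lambda$, and two SVDs produce all of them.

## 4 Conclusion

The closed-form solution of (1) is universal for every core exactly when the border satisfies the condition of Theorem 2, and it is always within $5/3$ of optimal. For Schatten norms with $p\ne2,\infty$, some constant loss is unavoidable in polynomial time unless P = NP. The constants $\epsilon_p$ given by our proof are small, and the best achievable factor remains open. We have also not classified the complexity of norms outside the Schatten family.

# Appendix: Proofs of the Main Results

## A Preliminaries

The Ky Fan norm $\|M\|_{(r)}$ is the sum of the $r$ largest singular values of $M$. A *contraction* is a matrix of spectral norm at most $1$. For a square matrix $M$ of any order $N$, put $\tau(M)=\operatorname{tr}M/N$ and $\|M\|_\tau=\tau(M^*M)^{1/2}$.

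**Lemma 1** (Bhatia, 1997, Section IV.2). *We have $\|M\|\le\|M'\|$ for all unitarily invariant norms iff this holds for all Ky Fan norms. Moreover,*
$$\|M\|_{(r)}=\min\{\|M_1\|_{\rm tr}+r\|M_2\|_{\rm sp}:\ M=M_1+M_2\}.$$

**Lemma 2.** *If $\operatorname{rank}Y\le k$, then $\hat A-\hat A_{(k)}$ is a convex combination of matrices $U(\hat A-Y)V$ with $U,V$ unitary.*

**Proof:** Weyl's inequality gives $\sigma_i(\hat A-\hat A_{(k)})=\sigma_{i+k}(\hat A)\le\sigma_i(\hat A-Y)$. So the diagonal SVD factor of $\hat A-\hat A_{(k)}$ is that of $\hat A-Y$ multiplied by a diagonal matrix with entries in $[0,1]$. This multiplier is a convex combination of diagonal sign matrices. ∎

**Lemma 3.** *Let $A=\binom{A_1}{A_2}$, $B=\binom{I_N}0$ and $\operatorname{rank}X\le k\le N$. Let $P$ be an orthogonal projection of rank $k$ with $PX=X$, and let $Q=I-P$. Then*
$$(A-BX)^*(A-BX)\succeq A_2^*A_2+A_1^*QA_1,$$
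*with equality if $X=PA_1$.*

**Proof:** We have $(A_1-X)^*(A_1-X)\succeq(A_1-X)^*Q(A_1-X)=A_1^*QA_1$. If $X=PA_1$, then $A_1-X=QA_1$. ∎

For such instances, with $C=I$, it therefore suffices to optimize over $P$, whatever the unitarily invariant norm.

For a simple graph with $n$ vertices and adjacency matrix $\Gamma$, define
$$\mu=\min_{x\in\{\pm1\}^n}\frac1n\sum_{i,j}\Gamma_{ij}(x_i+x_j)^2 .$$
This is $8/n$ times the least number of edges left uncut by a bipartition. We use the gap hardness of bounded-degree Max-Cut in the following form.

**Lemma 4** (Berman and Karpinski, 1999). *There are constants $0<\mu_0<\mu_1$ such that distinguishing $\mu\le\mu_0$ from $\mu\ge\mu_1$ is NP-hard on graphs of maximum degree $3$.*

We also use the uniform spectral gap of $SL_2(\mathbb F_q)$ that follows from Selberg's theorem. Let $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$.

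**Lemma 5** (see Lubotzky, 1994, Section 4.4). *There is an absolute constant $\kappa$ such that, for every prime $q$, every unitary representation $\pi$ of $SL_2(\mathbb F_q)$ and every vector $v$ with group average $\bar v$,*
$$\|v-\bar v\|\le\kappa\max_{j=1,2}\|\pi(g_j)v-v\|.$$

## B Proofs

### Proof of Theorem 2

Write $\mathcal H(M)=\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$ and let $z$ be real and large. After reordering coordinates, $zI-\mathcal H(D)$ is a principal block of $zI-\mathcal H(R(E))$. Its Schur complement is
$$S(E)=\begin{pmatrix}\alpha&-(E+\gamma)\\-(E+\gamma)^*&\beta\end{pmatrix},$$
where
$$\begin{aligned}\alpha&=zI-zF(z^2I-D^*D)^{-1}F^*,\\ \beta&=zI-zG^*(z^2I-DD^*)^{-1}G,\\ \gamma&=FD^*(z^2I-DD^*)^{-1}G.\end{aligned}$$
Expanding in powers of $1/z$ shows that (a) holds iff $\gamma=0$ for all large $z$. Likewise, (b) holds iff $\alpha$ and $\beta$ are scalar matrices for all large $z$.

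*1 ⇒ 2.* Under IB, $\det S(UEV)=\det S(E)$ for unitary $U,V$. Since
$$\det\big(zI-\mathcal H(R(E))\big)=\det\big(zI-\mathcal H(D)\big)\det S(E),$$
the matrices $R(UEV)$ and $R(E)$ have the same singular values. The function $E\mapsto\|R(E)\|$ is convex, so Lemma 2 gives $\|R(\hat A-\hat A_{(k)})\|\le\|R(\hat A-Y)\|$ for every feasible $Y$. Every Frobenius-optimal $Y$ is such a truncation $\hat A_{(k)}$.

*2 ⇒ 3* is immediate.

*3 ⇒ 1.* Let $U_0$ and $V_0$ have $k$ orthonormal columns, of lengths $s$ and $t$ respectively. Let $E$ be a contraction with $U_0^*E=0$ and $EV_0=0$. For the core $\hat A=2U_0V_0^*+E$, the only Frobenius-optimal $Y$ is $2U_0V_0^*$. This $Y$ is therefore optimal for every even $p$.

Put $R=R(E)$. All matrices $Y+ZV_0^*$ are feasible, and the gradient of $\|R\|_{2j+2}^{2j+2}$ is $(2j+2)R(R^*R)^j$. Hence
$$[R(R^*R)^j]_{11}V_0=0\qquad(j\ge0),$$
where the subscript denotes the core block.

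Now $S(E)^{-1}$ is a principal block of $(zI-\mathcal H(R))^{-1}$. Computing its upper right block in two ways gives
$$\sum_{j\ge0}z^{-2j-2}[R(R^*R)^j]_{11}=\big(\alpha-(E+\gamma)\beta^{-1}(E+\gamma)^*\big)^{-1}(E+\gamma)\beta^{-1}.$$
Consequently
$$(E+\gamma)\beta^{-1}V_0=0.\tag{2}$$

Taking $E=0$ and varying $V_0$ gives $\gamma=0$. Next let $v,w$ be any orthonormal pair of vectors of length $t$. Since $1\le k<\min(s,t)$, we can choose $V_0$ orthogonal to $v$ with first column $w$, and a unit vector $u$ orthogonal to $U_0$. With $E=uv^*$, equation (2) gives $v^*\beta^{-1}w=0$. Thus $\beta$ is scalar. Applying the argument to the conjugate transposed problem shows that $\alpha$ is scalar.

*The case $k\ge\min(s,t)$.* Here $E=\hat A-Y$ is unconstrained, and $E=0$ is the unique Frobenius optimum. If (a) holds, then $\det S(-E)=\det S(E)$. So $\|R(-E)\|=\|R(E)\|$, and convexity gives $\|R(0)\|\le\|R(E)\|$. Conversely, statement 3 gives (2) with $E=0$ and $V_0=I$, so $\gamma=0$. ∎

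### Proof of Theorem 3

For unitary $U,V$ define the linear map
$$\Psi\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix}=\begin{pmatrix}UM_{11}V&M_{12}\\M_{21}&M_{22}\end{pmatrix}.$$
By Lemma 2 and convexity, it suffices to prove $\|\Psi(M)\|\le c\|M\|$.

*Step 1: the spectral norm.* Let $M$ be a contraction, and let $u=(u_1,u_2)$ and $v=(v_1,v_2)$ be unit vectors. Put $a_i=\|u_i\|$, $b_i=\|v_i\|$ and $x=a_1b_1$. Then
$$|u^*\Psi(M)v|\le x+\|W\|_{\rm tr},\qquad W=\begin{pmatrix}0&u_1v_2^*\\u_2v_1^*&u_2v_2^*\end{pmatrix}.$$
The nonzero singular values of $W$ are those of $\left(\begin{smallmatrix}0&a_1b_2\\a_2b_1&a_2b_2\end{smallmatrix}\right)$. Cauchy–Schwarz gives $a_2b_2\le1-x$, so
$$\|W\|_{\rm tr}^2=1-x^2+2xa_2b_2\le1+2x-3x^2=(\tfrac53-x)^2-(2x-\tfrac43)^2.$$
Hence $|u^*\Psi(M)v|\le5/3$.

If $C$ has full column rank, the second block column is absent, and $|u^*\Psi(M)v|\le a_1+a_2\le\sqrt2$. The case where $B$ has full row rank is symmetric.

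*Step 2: all norms.* The adjoint of $\Psi$ has the same form, with $U^*,V^*$ in place of $U,V$. By duality, the bound $c$ also holds for the trace norm. The formula in Lemma 1 then gives it for every Ky Fan norm, and so for every unitarily invariant norm.

*Step 3: Schatten norms.* The map $\Psi$ is a Frobenius isometry. Regard it as a map on complex matrices and apply Riesz–Thorin interpolation for Schatten classes between $p=2$ and $p\in\{1,\infty\}$. This gives the bound $c^{|1-2/p|}$.

Sharpness was shown in Section 2. ∎

### Proof of Proposition 1

We first construct three matrices that force any contraction almost commuting with them to be almost diagonal.

Let $q\ge n$ be prime and $d=q+1$. Let $\Pi_1,\Pi_2$ be the $d\times d$ permutation matrices by which $g_1,g_2$ act on the projective line over $\mathbb F_q$. Define matrices of order $nd$ by
$$U_0=I,\qquad U_1=I_n\otimes\Pi_1,\qquad U_2=I_n\otimes\Pi_2,\qquad U_3=\bigoplus_{i=1}^n\Pi_1^{\,i}.$$
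They all commute with every matrix $\operatorname{diag}(x)\otimes I_d$.

**Lemma 6.** *Let $H$ be a Hermitian contraction with $\|HU_j-U_jH\|_\tau\le\xi$ for $j=1,2,3$. Then some $x\in[-1,1]^n$ satisfies $\|H-\operatorname{diag}(x)\otimes I\|_\tau=O(\xi+d^{-1/2})$, with an absolute implied constant.*

**Proof:** Average $H$ under conjugation by $SL_2(\mathbb F_q)$ acting on the second factor. By Lemma 5, the average $\bar H$ satisfies $\|H-\bar H\|_\tau\le\kappa\xi$. The action on the projective line is 2-transitive, so
$$\bar H=H'\otimes(I-P_0)+H''\otimes P_0,\qquad P_0=\mathbf 1\mathbf 1^*/d,$$
where $H',H''$ are Hermitian contractions. Thus $\|H-H'\otimes I\|_\tau\le\kappa\xi+2d^{-1/2}$.

It follows that the commutator of $H'\otimes I$ with $U_3$ has $\tau$-norm $O(\xi+d^{-1/2})$. Distinct translations of $\mathbb F_q$ disagree at all $q$ points, so the square of this norm is
$$\frac1{nd}\sum_{i\ne j}|H'_{ij}|^2\,\|\Pi_1^i-\Pi_1^j\|_{\rm F}^2=\frac{2q}{d}\cdot\frac1n\sum_{i\ne j}|H'_{ij}|^2 .$$
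Since $2q\ge d$, we may take $x_i=H'_{ii}$. ∎

*Step 1: construction.* Take two disjoint copies of a graph from Lemma 4. This leaves $\mu$ unchanged. From now on $n$ and $\Gamma$ refer to the doubled graph, so $\|\Gamma\|_{\rm sp}\le3$ and $\mu\le12$. Let $\Sigma_0$ be the permutation matrix that exchanges the copies. A minimizer $x$ in the definition of $\mu$ can be chosen with $\Sigma_0x=-x$.

Let $\eta\in(0,1)$ be a rational constant to be fixed later. Put $\delta=\eta^2$, and let $q$ be the least prime exceeding $\max(n,\eta^{-2})$. All implied constants below are independent of the graph and of $\eta$.

For $1\le a<b\le6$ define matrices of order $nd$ by
$$K_{12}=\eta\,\Gamma\otimes I,\qquad K_{1,3+j}=I,\quad K_{2,3+j}=U_j\quad(0\le j\le3),$$
and $K_{ab}=0$ otherwise. For $H=\bigoplus_{a=1}^6H_a$ put
$$\mathcal E(H)=\sum_{a<b}\|H_aK_{ab}+K_{ab}H_b\|_\tau^2 .$$

Let $\Sigma=I_{nd}$ if $\omega=1$, and $\Sigma=\Sigma_0\otimes I_d$ if $\omega=-1$. Define block matrices $L,Z$ of order $N=6nd$ by
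$$L=\bigoplus_{a=1}^6a\Sigma,\qquad Z_{aa}=0,\qquad Z_{ab}=\Sigma K_{ab},\quad Z_{ba}=-\omega Z_{ab}^*\quad(a<b).$$
Then $\|L\|_{\rm sp}=6$, $Z^*=-\omega Z$ and $\|Z\|_{\rm sp}=O(1)$. Finally, set
$$\mathcal L(M)=LM-\omega ML,\qquad\psi(J)=\|\mathcal L(J)-\delta Z\|_\tau .$$
We will prove that, over balanced reflections,
$$\min\psi=\delta\eta\Big(\sqrt{\mu/12}+O(\sqrt\eta)\Big).\tag{3}$$

*Step 2: properties of $\mathcal L$.* The map $\mathcal L$ is self-adjoint and has integer eigenvalues. It acts blockwise and is invertible on each off-diagonal block. Its kernel consists of the matrices $\bigoplus_aH_a$ with $\Sigma H_a=\omega H_a\Sigma$. The orthogonal projection onto the kernel is
$$\mathcal P(M)=\bigoplus_a\tfrac12(M_{aa}+\omega\Sigma M_{aa}\Sigma).$$
It preserves Hermitian contractions, and $\|M-\mathcal P(M)\|_\tau\le\|\mathcal L(M)\|_\tau$.

If $P_\lambda$ are the spectral projections of $L$, then
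$$\mathcal L^\dagger(M)=\sum_{\lambda\ne\omega\lambda'}\frac{P_\lambda MP_{\lambda'}}{\lambda-\omega\lambda'} .$$
This sum has at most $144$ terms, so $\|\mathcal L^\dagger(M)\|_{\rm sp}=O(\|M\|_{\rm sp})$.

For a reflection $J$, the map $M\mapsto\omega JMJ$ is an isometric involution, and it sends $\mathcal L(J)$ to $-\mathcal L(J)$. Projecting $\mathcal L(J)-\delta Z$ onto its fixed space gives
$$\psi(J)\ge\tfrac\delta2\|Z+\omega JZJ\|_\tau=\tfrac\delta2\|JZ+\omega ZJ\|_\tau .\tag{4}$$

For Hermitian $H\in\ker\mathcal L$, the matrix $HZ+\omega ZH$ is skew-Hermitian. For $a<b$ its $(a,b)$ block is $\omega\Sigma(H_aK_{ab}+K_{ab}H_b)$. Therefore
$$\tfrac12\|HZ+\omega ZH\|_\tau=\sqrt{\mathcal E(H)/12}.\tag{5}$$

*Step 3: the upper bound in (3).* With $x$ as in Step 1, put $H_1=H_2=\operatorname{diag}(x)\otimes I$ and $H_a=-H_1$ for $a\ge3$. Then $H$ is a balanced reflection, $HLH=\omega L$, and $\mathcal E(H)=\eta^2\mu$.

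Let $Z^\pm=\frac12(Z\pm\omega HZH)$ and $V=\mathcal L^\dagger(Z^-)$. Then $\|V\|_{\rm sp}=O(1)$, and $V$ is the unique solution of $\mathcal L(V)=Z^-$ with zero diagonal blocks. The identities
$$\mathcal L(V^*)=-\omega\mathcal L(V)^*=Z^-,\qquad\mathcal L(HVH)=\omega H\mathcal L(V)H=-Z^-$$
thus give $V^*=V$ and $HV=-VH$. Hence $(H+\delta V)^2=I+\delta^2V^2$, and
$$J=(H+\delta V)(I+\delta^2V^2)^{-1/2}$$
is a real reflection. With $H,V$ held fixed, its trace is an integer depending continuously on $\delta$, so $J$ is balanced.

In spectral norm, $J=H+\delta V+O(\delta^2)$. So $\mathcal L(J)-\delta Z=-\delta Z^++O(\delta^2)$, and (5) gives
$$\psi(J)\le\delta\eta\sqrt{\mu/12}+O(\delta^2).$$

*Step 4: the lower bound in (3).* Let $J$ be a minimizer and put $H=\mathcal P(J)$. In this step matrix errors are measured in $\|\cdot\|_\tau$.

Step 3 gives $\psi(J)=O(\delta\eta)$. So $\mathcal L(J)=O(\delta)$, and hence $J-H=O(\delta)$. By (4) and (5),
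$$\psi(J)\ge\delta\Big(\sqrt{\mathcal E(H)/12}-O(\delta)\Big).\tag{6}$$
In particular $\mathcal E(H)=O(\eta^2)$. The terms $(1,3+j)$ and $(2,3+j)$ of $\mathcal E$ now give $H_2U_j=U_jH_1+O(\eta)$ for $0\le j\le3$. The case $j=0$ gives $H_2=H_1+O(\eta)$, so $H_1$ commutes with each $U_j$ up to $O(\eta)$.

By Lemma 6, both $H_1$ and $H_2$ equal $\operatorname{diag}(x')\otimes I+O(\eta)$ for some $x'\in[-1,1]^n$. The rows of $J$ are unit vectors and $J-H=O(\delta)$, so $\|H_1\|_\tau\ge1-O(\delta)$. Let $y\in\{\pm1\}^n$ be a sign vector of $x'$. Then
$$\frac1n\sum_i(x_i'-y_i)^2\le\frac1n\sum_i(1-x_i'^2)=O(\eta).$$
So $H_1$ and $H_2$ equal $\operatorname{diag}(y)\otimes I+O(\sqrt\eta)$. The term $(1,2)$ of $\mathcal E$ gives $\sqrt{\mathcal E(H)}\ge\eta(\sqrt\mu-O(\sqrt\eta))$. Together with (6), this proves (3).

*Step 5: conclusion.* The matrix $T=-\delta\mathcal L(Z)$ is rational and symmetric, and
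$$\psi(J)^2=2\Phi(J)+2\tau(L^2)+\delta^2\|Z\|_\tau^2 .$$
Fix $\eta$ so small that $\|T\|_{\rm sp}\le1$ and that (3) separates the cases $\mu\le\mu_0$ and $\mu\ge\mu_1$ by a positive constant. The last two terms in the display are known rationals, so we obtain $\theta$ and a constant gap $g$. Since $N=O_\eta(n^2)$, the construction takes polynomial time. ∎

### Proof of Theorem 4

In this proof, implied constants depend only on $p$.

*Step 1: a nonzero second-order coefficient.* Let $f(x)=\frac2px^{p/2}$. Then $f'(x)=x^\nu$, where $\nu=p/2-1$ is nonzero and at least $-\frac12$. For an integer $h\ge2$ put $\lambda_1=1$ and $\lambda_2=h^2$. Let $f'[\lambda_a,\lambda_b]$ be the divided difference of $f'$, equal to $f''(\lambda_a)$ when $a=b$. Define
$$c_{ab}=\frac{f'[\lambda_a,\lambda_b]}{f'(\lambda_a)f'(\lambda_b)},\qquad\chi=c_{11}+c_{22}-2c_{12}=\nu+\nu\lambda_2^{-\nu-1}-2\,\frac{1-\lambda_2^{-\nu}}{\lambda_2-1}.$$
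As $h\to\infty$ we have $\chi\to\nu$. Fix $h$ with $\chi\ne0$, and take an instance $(L,T,\theta)$ of Proposition 1 with $\omega=-\operatorname{sign}\chi$.

*Step 2: the instance.* For a small constant $\epsilon>0$, define
$$T'=\tfrac{|\chi|}4T-8(c_{11}-c_{22})L-\tfrac\chi2L^2,$$
$$S_1=8I+L+\epsilon T',\qquad S_2=\lambda_2^{-\nu}(8I-L).$$
For small $\epsilon$, the spectra of $S_1,S_2$ lie in a fixed compact subset of $(0,\infty)$. Take $k=N/2$, $C=I$, $B=\binom{I_N}0$ and $A=\binom{A_1}{A_2}$, where
$$A_1=\sqrt\epsilon\begin{pmatrix}S_1^{1/2}&S_2^{1/2}\end{pmatrix},\qquad A_2=I_N\oplus hI_N .$$
By Lemma 3, the optimal value $\mathrm{OPT}$ of (1) satisfies
$$\tfrac2p\mathrm{OPT}^p=\min_J\operatorname{tr}f(\Lambda+\Delta),\qquad\Lambda=\lambda_1I\oplus\lambda_2I,\qquad\Delta_{ab}=\epsilon S_a^{1/2}QS_b^{1/2}.$$
Here $Q=(I+J)/2$, and $J$ ranges over the balanced reflections.

*Step 3: expansion.* Write $f(\Lambda+\Delta)$ as a Cauchy integral over a fixed contour in the right half-plane enclosing $\lambda_1$ and $\lambda_2$. Since $\|\Delta\|_{\rm sp}=O(\epsilon)$, the Neumann series of the resolvent gives
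$$\operatorname{tr}f(\Lambda+\Delta)=\operatorname{tr}f(\Lambda)+\sum_af'(\lambda_a)\operatorname{tr}\Delta_{aa}+\tfrac12\sum_{a,b}f'[\lambda_a,\lambda_b]\operatorname{tr}(\Delta_{ab}\Delta_{ba})+O(N\epsilon^3).$$
Divide by $N$ and use $\tau(Q)=\frac12$. The linear term becomes $8\epsilon+\epsilon^2\tau(QT')$. The quadratic term becomes
$$\epsilon^2\Big(16\sum_{a,b}c_{ab}+8(c_{11}-c_{22})\tau(QL)+\tfrac\chi2\tau(QLQL)\Big)+O(\epsilon^3).$$
Now substitute the definition of $T'$ and the identity $4\tau(QLQL)=\tau(L^2)+2\tau(JL^2)+\tau(JLJL)$. Uniformly in $J$, we obtain
$$\tfrac1N\operatorname{tr}f(\Lambda+\Delta)=c_0+\tfrac{|\chi|}8\epsilon^2\,\Phi(J)+O(\epsilon^3).\tag{7}$$
The number $c_0$ is an affine function of $\tau(L),\tau(L^2),\tau(T)$, with coefficients depending only on $p$ and $\epsilon$.

*Step 4: the gap.* Fix $\epsilon$ so that the error in (7) is below $|\chi|\epsilon^2g/32$. The two cases of Proposition 1 then give values of $\mathrm{OPT}^p/N$ separated by a positive constant, around a threshold that can be computed to any fixed accuracy. Since $\mathrm{OPT}^p/N$ lies between two positive constants, this is a constant multiplicative gap.

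To make the instance rational, approximate the square root on the fixed spectral interval by a fixed rational polynomial, and the finitely many real constants by fixed rationals. This changes $A_1$ by an arbitrarily small constant $\zeta$ in spectral norm. Every objective value changes by at most $\zeta N^{1/p}$, so the gap survives.

Finally, a feasible $X$ yields, by Lemma 3, a projection $Q$ whose objective value is no larger. That value can be computed to any fixed relative accuracy by polynomial approximation of $f$. So finding a nearly optimal $X$ also distinguishes the two cases. ∎

### Proof of Theorem 5

Consider instances of the form in Lemma 3 with $k=1$, so that $P=uu^*$ for a unit vector $u$. Let $M=A^*A$ and
$$\operatorname{gain}(u)=\operatorname{tr}M^{1/2}-\operatorname{tr}(M-A_1^*uu^*A_1)^{1/2}.$$
The maximum gain is $g^\star=\|A\|_{\rm tr}-\mathrm{OPT}$. The identity $\sqrt\lambda=\frac1\pi\int_0^\infty\log(1+\lambda/x^2)\,dx$ and the determinant formula for rank-one updates give
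$$\operatorname{gain}(u)=-\frac1\pi\int_0^\infty\log(1-r_u(x))\,dx,\qquad r_u(x)=u^*A_1(x^2I+M)^{-1}A_1^*u .\tag{8}$$

*Step 1: encoding a clique problem.* Take a graph with $n$ vertices, $m\ge1$ edges and clique number $w$. For an edge $e=\{i,j\}$ let $L_e=\frac12(e_ie_j^*+e_je_i^*)$. The theorem of Motzkin and Straus (1965), in the form used by Nesterov (2003), states that
$$\max_{\|u\|=1}\sum_e(u^*L_eu)^2=\tfrac12(1-1/w).$$
The maximum is the same over complex vectors, since $|u^*L_eu|\le|u_i||u_j|$.

Let $\ell=m+2$, and let $\mathcal C$ be the positive definite $\ell\times\ell$ Cauchy matrix with entries $1/(a+b)$. By Gram–Schmidt, choose $m$ real vectors $v_e$ that are orthonormal for the inner product defined by $\mathcal C$ and satisfy $\mathbf 1^*v_e=\mathbf 1^*\mathcal Cv_e=0$. Before normalization they are rational and of polynomial bit size.

Choose an integer $\rho\ge1+\sum_e\|v_e\|_\infty$ of polynomial bit size, and put
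$$S_a=\rho I+\sum_e(v_e)_aL_e\qquad(1\le a\le\ell).$$
Then $S_a\succeq I$ and $\sum_aS_a=\sigma I$, where $\sigma=\ell\rho$. For a unit vector $u$, the numbers $y_a=u^*S_au$ satisfy
$$\sum_ay_a=\sigma,\qquad y^*\mathcal Cy=\rho^2\,\mathbf 1^*\mathcal C\mathbf 1+\sum_e(u^*L_eu)^2 .$$

*Step 2: the trace norm.* Put $\epsilon=1/(8n^2\sigma^3)$ and
$$M=\bigoplus_{a=1}^\ell a^2I_n,\qquad A_1=\sqrt\epsilon\begin{pmatrix}S_1^{1/2}&(2S_2)^{1/2}&\cdots&(\ell S_\ell)^{1/2}\end{pmatrix}.$$
Since $\|A_1\|_{\rm sp}^2\le\epsilon\ell\sigma\le\frac12$, we may set $A_2=(M-A_1^*A_1)^{1/2}$, so that $A^*A=M$. Then
$$r_u(x)=\epsilon\sum_a\frac{ay_a}{x^2+a^2}\le\epsilon\sigma\le\tfrac12 .$$
Direct integration gives $\frac1\pi\int_0^\infty r_u=\frac{\epsilon\sigma}2$ and $\frac1{2\pi}\int_0^\infty r_u^2=\frac{\epsilon^2}4y^*\mathcal Cy$. Also, $0\le-\log(1-r)-r-r^2/2\le r^3$ for $0\le r\le\frac12$. The remainder in (8) is therefore at most $(\epsilon\sigma)^3/2=2\zeta$, where $\zeta=\epsilon^2/(32n^2)$. Hence
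$$\phi(w)\le g^\star\le\phi(w)+2\zeta,\qquad\phi(w):=\frac{\epsilon\sigma}2+\frac{\epsilon^2}4\Big(\rho^2\,\mathbf 1^*\mathcal C\mathbf 1+\frac{1-1/w}2\Big).$$

Given $2\le w_0\le n$, set $\theta=\phi(w_0)-\zeta$, a positive rational. We have $\phi(w_0)-\phi(w_0-1)\ge4\zeta$. So $g^\star\ge\theta+\zeta$ if $w\ge w_0$, and $g^\star\le\theta-\zeta$ otherwise.

Replace $A$ by a rational matrix within $\zeta/4$ in trace norm. This requires only polynomially many bits of the square roots, and it changes $g^\star$ by at most $\zeta/2$. The optimal value therefore decides whether $w\ge w_0$, which proves the first claim.

*Step 3: universal solutions.* Choose an integer $b_1$ of polynomial bit size such that both $b_1$ and $b_2=(b_1^2-\theta^2)/(2\theta)$ exceed $\|A\|_{\rm sp}$. Then $\sqrt{b_1^2+b_2^2}=b_2+\theta$. Consider
$$\tilde A=A\oplus\begin{pmatrix}b_1\\b_2\end{pmatrix},\qquad\tilde B=B\oplus\begin{pmatrix}1\\0\end{pmatrix},$$
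which has the form of Lemma 3 after a row permutation.

The unique Frobenius solution $\tilde X$ cancels the entry $b_1$. It lowers the largest singular value of $\tilde A$ from $b_2+\theta$ to $b_2$ and leaves the others unchanged. So it lowers every Ky Fan norm by exactly $\theta$.

If $g^\star>\theta$, then $\tilde X$ is not optimal for the trace norm, and no universal solution exists.

Suppose $g^\star<\theta$. By the block diagonal structure, the function $r_{\tilde u}$ of any unit vector $\tilde u$ is a convex combination of the functions of two unit vectors, one from each summand. Since $-\log(1-r)$ is convex, (8) gives $\operatorname{gain}(\tilde u)\le\max(g^\star,\theta)=\theta$. Subtracting $\tilde A_1^*\tilde u\tilde u^*\tilde A_1$ from $\tilde A^*\tilde A$ increases no eigenvalue, so no Ky Fan norm falls by more than the trace norm does. By Lemmas 1 and 3, $\tilde X$ is universal.

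Thus a universal solution exists iff the graph has no clique of size $w_0$. ∎
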